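# When Does an Event-based Estimator Forget a Lost Packet? A Median Rule for Kalman Gains under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In emulation-based event-based state estimation, every agent runs a copy of one observer, and a lost packet makes the copies disagree. We ask when the event triggers remove this disagreement without resets or acknowledgments. We assume Gaussian noise, known inputs, and a steady-state Kalman gain with positive definite error covariance. For small gains, as arise from fast sampling, the answer turns on the median magnitude of the measurement noise, which is 0.674 standard deviations for a scalar sensor. If all thresholds are below the median, the copies resynchronize for every plant, stable or not. Above the median, one lost packet on a single link almost surely makes the remote error exponentially unbounded, provided all modes are unstable and the process noise is weak. The required bounds on the gain are explicit and independent of the state dimension. For a given plant, sensors that agree with each other, and thresholds below a second median (1.538 standard deviations), we also determine the mean-square growth rate of the disagreement in the fast-sampling limit.

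## 1 Introduction

An event-based sensor can stay silent because it knows what the other agents know. In the architecture of Trimpe [1], all agents run the same observer on data broadcast over a bus. A sensor transmits when its own copy predicts its measurement poorly. After a packet loss, this copy no longer represents the others, and nobody is told.

Two remedies are given in [1]. One is a Lyapunov test for arbitrary transmission patterns, which only an open-loop stable plant can pass. The other is to reset all estimates periodically. Yet the unstable experiment reported in [1] ran successfully with neither. This suggests a question: *for which thresholds do the transmissions that the triggers actually generate bring the copies back together?*

We study this question for the unmodified algorithm, with a steady-state Kalman gain and Gaussian noise (Section 2). The key observation is that the algorithm has two effective gains. A sensor's own error is corrected according to a chi-square tail with $p+2$ degrees of freedom, where $p$ is the dimension of its measurement. The disagreement between copies is corrected according to the smaller tail with $p$ degrees of freedom. A design can therefore perform well on a perfect bus and fail after one loss.

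The contributions are as follows.

(i) For a single link with threshold above the noise median, every nonzero disagreement is almost surely exponentially unbounded, if all modes are unstable and the gain and process noise are small (Theorem 1).

(ii) An explicit bound on the thresholds ensures resynchronization, and mean-square stability under persistent packet drops, for any number of agents and without open-loop stability (Theorem 2). The bound tends to the median as the gain and drop probability tend to zero, so the median is sharp (Corollary 1).

(iii) For sensors that agree with each other and thresholds below a second median, the mean-square growth rate of the disagreement is found exactly in the fast-sampling limit (Theorem 3). It can be positive even for a stable plant.

### 1.1 Related work

That disagreement can destabilize the architecture was shown by example in [2]. The closest result is that of Muehlebach and Trimpe [3], who redesign the gains through matrix inequalities for arbitrary switching. They handle unstable plants by letting each agent predict with the feedback input computed from its own estimate. For pure estimation or known inputs, their conditions still require a stable plant. Losses are modeled in [1], [3] as bounded disturbances. To our knowledge, no earlier result gives a reset-free guarantee for this algorithm with disagreeing agents, known inputs, and an unstable plant, or identifies a critical threshold.

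Other work on event triggers with losses uses different information patterns. The innovation trigger in [4] relies on a perfect feedback channel, and the packets in [5] carry the state. In Kalman filtering with intermittent observations [6], arrivals are exogenous and the gain adapts to them.

Several of our tools are classical. The constant $1/2$ is the lower gain margin of the Kalman filter, dual to that of the optimal regulator [7]. Lemma 1 is a standard noncentral chi-square identity [8], and its factor $g(0)$ occurs, for scalar sensors, in the approximate covariance analysis of [9]. Passing from one growing direction to all directions follows the idea of the irreducibility arguments for random matrix products [10]. Averaging of near-identity matrix products is familiar from adaptive filtering [11]. Here, the process that drives the product is itself slow and depends on the step size.

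### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|z\|_H^2=z^\mathsf{T}Hz$, and $\|\xi\|_{\rm ms}=(\mathbb E\|\xi\|^2)^{1/2}$. The norm of a standard Gaussian vector in $\mathbb R^p$ is denoted by $\chi_p$, and its median by $\mathrm{med}_p$. Thus $\mathrm{med}_1\approx0.674$ and $\mathrm{med}_3\approx1.538$. A matrix is *stable* if its eigenvalues lie in the open unit disk, and *Hurwitz* if they lie in the open left half-plane.

## 2 Problem statement: resynchronization without resets

### 2.1 Networked dynamic system

Consider
$$x(k)=Ax(k-1)+Bu(k-1)+v(k-1),\qquad y_\ell(k)=C_\ell x(k)+w_\ell(k),$$
with $x(k)\in\mathbb R^n$ and sensor agents $\ell=1,\dots,N_{\rm sen}$. There is also at least one estimator agent, which has no sensor. All agents know $u$.

The noises $v(k)\sim\mathcal N(0,Q)$ and $w_\ell(k)\sim\mathcal N(0,I_{p_\ell})$ are mutually independent and white. Measurements are thus expressed in units of their noise. Stacking gives $y$, $w$, and $C$. Initial states and estimates are arbitrary and deterministic.

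### 2.2 Reference design

**Assumption 1.** The centralized estimate $\hat x_{\rm c}$ uses the steady-state Kalman gain $L=[L_1,\dots,L_{N_{\rm sen}}]$, given by
$$\Sigma=APA^\mathsf{T}+Q,\qquad P^{-1}=\Sigma^{-1}+C^\mathsf{T}C,\qquad L=PC^\mathsf{T},$$
where $\Sigma>0$ and $\tilde A:=(I-LC)A$ is stable.

We measure the size of the gain and of the process noise by
$$\rho:=\|CL\|\in[0,1),\qquad \tau:=\operatorname{tr}(\Sigma^{-1}Q).$$
For a single scalar sensor, $\rho$ is the fraction of the innovation that one update removes.

The square matrix $U=\Sigma^{-1/2}AP^{1/2}$ satisfies $UU^\mathsf{T}=I-\Sigma^{-1/2}Q\Sigma^{-1/2}$. Since $U^\mathsf{T}U$ has the same eigenvalues,
$$(1-\tau)P^{-1}\le A^\mathsf{T}\Sigma^{-1}A\le P^{-1}.\tag{1}$$
Expanding the square gives, for all vectors $z$ and $\xi$,
$$\|z-L\xi\|_{P^{-1}}^2\le\|z\|_{\Sigma^{-1}}^2+\|Cz\|^2-2\xi^\mathsf{T}Cz+\rho\|\xi\|^2.\tag{2}$$

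### 2.3 Problem statement

We use the algorithm of [1]. Sensor $\ell$ forms the innovation $\nu_\ell(k)=y_\ell(k)-C_\ell\hat x_\ell(k|k-1)$. It broadcasts $y_\ell(k)$ exactly when $\|\nu_\ell(k)\|\ge\delta_\ell$, where $\delta_\ell>0$. Let $\gamma_\ell(k)\in\{0,1\}$ indicate a broadcast, and let $\gamma_{i\ell}(k)\le\gamma_\ell(k)$ indicate its reception by agent $i$. Each agent computes
$$\begin{aligned}\hat x_i(k|k-1)&=A\hat x_i(k-1)+Bu(k-1),\\ \hat x_i(k)&=\hat x_i(k|k-1)+\sum_\ell\gamma_{i\ell}(k)L_\ell\big(y_\ell(k)-C_\ell\hat x_i(k|k-1)\big)+d_i(k),\end{aligned}$$
where $d_i$ is a disturbance.

Losses and disturbances do not anticipate future noise. We denote by $\mathcal F_k$ the history just before $w(k)$ is drawn, including $v(k-1)$, and by $\mathbb E_k$ the corresponding conditional expectation.

In the absence of further losses and disturbances, the inter-agent error $e_{ij}=\hat x_i-\hat x_j$ obeys
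$$e_{ij}(k)=\Big(I-\sum_\ell\gamma_\ell(k)L_\ell C_\ell\Big)A\,e_{ij}(k-1)=:\Phi(k)\,e_{ij}(0).\tag{3}$$
The network *resynchronizes* if, in this case, all $\|e_{ij}(k)\|_{\rm ms}$ decay exponentially from all initial conditions.

**Problem 1.** Determine the thresholds $\delta_\ell$ for which the network resynchronizes.

## 3 A lost packet on a single sensor-estimator link

### 3.1 Event trigger

For a threshold $\delta>0$ and dimension $p$, put $T_j=\mathbb P(\chi_j\ge\delta)$ and $t=s^2/2$, and define
$$r(s)=\exp(-t)\sum_{j\ge0}\frac{t^j}{j!}T_{p+2j},\qquad g(s)=\exp(-t)\sum_{j\ge0}\frac{t^j}{j!}T_{p+2+2j}.$$

**Lemma 1.** *Let $\nu\sim\mathcal N(m,I_p)$, $s=\|m\|$, and $\gamma=\mathbf 1\{\|\nu\|\ge\delta\}$. Then*
$$\mathbb E[\gamma]=r(s),\qquad \mathbb E[\gamma\nu]=g(s)\,m.$$
*Both functions increase strictly to $1$. Moreover, $g>r$ and $r(s)-r(0)\le s^2/2$.*

*Proof.* The first formula is the Poisson mixture representation of the noncentral chi-square law. The $T_j$ increase strictly to $1$, which gives the monotonicity, the limits, and $g>r$. Termwise differentiation gives $dr/dt=g-r\le1$. Differentiating the Gaussian density then gives $\mathbb E[\gamma(\nu-m)]=\nabla_m r=(g-r)m$. ∎

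The trigger favors samples whose noise points along the sensor's own error. That error therefore sees the mean gain $gL$, whereas (3) sees only $rL$. Note that
$$r(0)>\tfrac12\iff\delta<\mathrm{med}_p,\qquad g(0)>\tfrac12\iff\delta<\mathrm{med}_{p+2}.$$

### 3.2 Communication rate

For the rest of this section, there is one sensor, of dimension $p$, and one estimator agent. No losses or disturbances occur after time $0$. The sensor's prediction error $z(k)=x(k)-\hat x_1(k|k-1)$ is the Markov chain
$$z(k+1)=A\big(z(k)-\gamma(k)L\nu(k)\big)+v(k),\qquad \nu(k)=Cz(k)+w(k).\tag{4}$$
As in [1], this is the stable system with matrix $A(I-LC)$, driven by Gaussian noise and the bounded input $(1-\gamma)AL\nu$. Hence every moment of $z(k)$ is bounded in $k$.

Let $\delta>\mathrm{med}_p$, and let $s_*>0$ solve $r(s_*)=1/2$. Define
$$\begin{aligned}D(s)&:=s_*^2(1-2r(s))-s^2(1-2g(s))\\&\;=(s_*^2-s^2)(1-2r(s))+2s^2(g(s)-r(s)).\end{aligned}$$
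In the second line, the first term is nonnegative and is positive at $s=0$. The second term is positive for $s>0$. Since also $D(s)/s^2\to1$ as $s\to\infty$,
$$\rho_0:=\inf_{s\ge0}\frac{D(s)}{s^2+p}>0.$$
This constant depends only on $\delta$ and $p$. Set
$$b:=\frac{(\rho_0-\rho)p-\tau}{s_*^2},\qquad N(k):=\sum_{j=1}^k\gamma(j).$$

**Lemma 2.** *Under Assumption 1, if $\delta>\mathrm{med}_p$ and $\rho\le\rho_0$, then $\limsup_k N(k)/k\le(1-b)/2$ almost surely.*

*Proof.* Let $V(k)=\|z(k)\|^2_{\Sigma^{-1}}$ and $s=\|Cz(k)\|$. Apply (1), then (2) with $\xi=\gamma\nu$, and then Lemma 1:
$$\begin{aligned}\mathbb E_kV(k+1)-V(k)&\le s^2(1-2g(s))+\rho(s^2+p)+\tau\\&=s_*^2(1-2r(s))-D(s)+\rho(s^2+p)+\tau\\&\le s_*^2\big(1-2\,\mathbb E_k\gamma(k)-b\big).\end{aligned}$$
The martingale differences $V(k+1)-\mathbb E_kV(k+1)$ and $\gamma(k)-\mathbb E_k\gamma(k)$ have bounded second moments, so their time averages vanish almost surely. Summing and using $V\ge0$ gives $\liminf_k(1-2N(k)/k)\ge b$. ∎

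### 3.3 Stability analysis

If $b>0$, the sensor keeps its own error bounded while transmitting less than half of the time. With weak process noise, this is too little for the remote copy.

**Theorem 1.** *Let Assumption 1 hold, let $\delta>\mathrm{med}_p$, and let all eigenvalues of $A$ have modulus at least $a>1$. Suppose that $\tau<1$ and*
$$\lambda_*:=b\ln a+\tfrac12\ln(1-\tau)>0.$$
*For $Q=0$, this just means $\rho<\rho_0$. Then, for every $z(1)$ and every $e\ne0$,*
$$\limsup_{k\to\infty}\frac1k\ln\|\Phi(k)e\|\ge\lambda_*\quad\text{almost surely}.\tag{5}$$

*Proof.* The hypothesis implies $b>0$ and $\rho<\rho_0$. Both $A$ and $I-LC=P\Sigma^{-1}$ are invertible.

*Step 1: volumes grow in every invariant subspace.* Let $\mathcal S$ be a subspace of dimension $m\ge1$ that is invariant under $A$ and $\tilde A$, and hence under $I-LC$. Take a basis matrix $E$, and write $AE=EA_{\mathcal S}$ and $(I-LC)E=ET_{\mathcal S}$. Then $E^\mathsf{T}\Sigma^{-1}E=E^\mathsf{T}P^{-1}E\,T_{\mathcal S}$, while (1) gives
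$$A_{\mathcal S}^\mathsf{T}(E^\mathsf{T}\Sigma^{-1}E)A_{\mathcal S}\ge(1-\tau)E^\mathsf{T}P^{-1}E.$$
Taking determinants yields $(\det A_{\mathcal S})^2\det T_{\mathcal S}\ge(1-\tau)^m$. Therefore
$$\ln\big|\det(\Phi(k)|_{\mathcal S})\big|\ge(k-2N(k))\ln|\det A_{\mathcal S}|+mN(k)\ln(1-\tau).$$
Lemma 2 and $|\det A_{\mathcal S}|\ge a^m$ now show that, from any $z(1)$,
$$\liminf_k\tfrac1k\ln\|\Phi(k)|_{\mathcal S}\|\ge\lambda_*\quad\text{almost surely}.\tag{6}$$

Let $q(z,e)$ be the probability of the inequality in (5) when $z(1)=z$. Let $\Omega$ be the finite set of transmission patterns consisting of at most $n-1$ arbitrary decisions followed by $2n$ transmissions. Write $\Phi_\omega$ for the matrix product of the pattern $\omega$.

Given $e\neq0$, let $\mathcal S$ be the smallest invariant subspace containing it. The spans of the images of $e$ under products of length at most $j$ increase strictly with $j$ until they equal $\mathcal S$. Since $\tilde A^{2n}\mathcal S=\mathcal S$, the vectors $\Phi_\omega e$, $\omega\in\Omega$, span $\mathcal S$. By (6), almost surely at least one of them satisfies the inequality in (5). Thus
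$$\sum_{\omega\in\Omega}q(z',\Phi_\omega e)\ge1\quad\text{for all }z'.\tag{7}$$

*Step 2: different patterns can lead to the same sensor error.* Let $\sigma$ be the uniform distribution on the unit ball. We claim that for each $R$ there is $c_R>0$ with the following property. For all $\|z(1)\|\le R$ and all $\omega\in\Omega$, with $t$ the length of $\omega$,
$$\mathbb P\big((\gamma(1),\dots,\gamma(t))=\omega,\ z(t+1)\in\cdot\,\big)\ge c_R\,\sigma(\cdot).\tag{8}$$

The pair $(A,L)$ is controllable, because an uncontrollable eigenvalue of $A$ would be an eigenvalue of the stable matrix $\tilde A$. Hence any $n$ consecutive blocks of $G=[A^{2n}L,\dots,AL]$ span $\mathbb R^n$. Deleting any one block leaves $n$ consecutive ones. So, for each block, $\ker G$ contains a vector that is nonzero in that block. A generic linear combination gives $\nu^0\in\ker G$ with no zero block.

Given the process noise, the innovations $\nu(1),\dots,\nu(t)$ have joint density $\prod_j\varphi(\nu(j)-Cz(j))$, where $\varphi$ is the standard Gaussian density. This is bounded away from zero when $z(1)$, the process noise, and the innovations range over bounded sets.

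Restrict the $v(j)$ to the unit ball. Restrict the first $t-2n$ innovations to bounded sets of positive measure that produce the decisions in $\omega$. If the last $2n$ innovations, stacked as $\bar\nu$, all trigger, then $z(t+1)=\zeta-G\bar\nu$. Here $\zeta$ does not depend on $\bar\nu$, and $\|\zeta\|\le R'$ for a constant $R'$.

Choose a ball so large that the image under $G$ of Lebesgue measure on it has density bounded away from zero on $\{\|z\|\le R'+1\}$. Translate this ball by a large multiple of $\nu^0$. The image measure is unchanged, and every $\bar\nu$ in the translated ball triggers $2n$ times. This proves (8).

*Step 3: every direction grows.* For $\|z\|\le R$, the Markov property and (8) give $q(z,e)\ge c_R\int q(z',\Phi_\omega e)\,\sigma(dz')$ for each $\omega$. Summing over $\omega$ and using (7),
$$q(z,e)\ge c_R/|\Omega|\quad\text{for all }\|z\|\le R,\ e\ne0.$$
By Lévy's zero-one law, $q(z(k+1),\Phi(k)e)$ converges almost surely to the indicator of the event in (5). By Fatou's lemma, $\liminf_k\|z(k)\|<\infty$ almost surely. The limit is therefore almost surely nonzero, and so equals one. ∎

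A packet lost at time $k_0$ creates the disagreement $L\nu(k_0)$, which is almost surely nonzero. Under the conditions of Theorem 1, one loss thus makes the remote error exponentially unbounded, while the sensor sees nothing unusual. The gain need not be very small: for $p=1$, numerical evaluation gives $\rho_0\approx0.3$ at both $\delta=1$ and $\delta=2$.

## 4 Resynchronization with multiple agents

We return to the general network, in which the sensors may also disagree with each other. Let
$$\bar r_\ell:=\mathbb P(\chi_{p_\ell}\ge\delta_\ell)$$
be the rate at which noise alone triggers sensor $\ell$. By Lemma 1, $\mathbb E_k\gamma_\ell(k)\ge\bar r_\ell$, whatever the estimates are.

**Assumption 2.** Given $\mathcal F_k$ and $w(k)$, each transmitted packet is lost at each agent with probability at most $\pi$. Moreover, $\|d_i(k)\|_{\rm ms}\le d$ for all $i$ and $k$.

Losses may be correlated across agents and over time.

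### 4.1 Stability analysis

**Theorem 2.** *Let Assumption 1 hold, and let $\bar\pi\in[0,1)$ satisfy*
$$(1-\bar\pi)\,\bar r_\ell>\frac1{2-\rho}\quad\text{for all }\ell.\tag{9}$$
*There are $c>0$ and $\lambda\in(0,1)$ such that the following holds under Assumption 2, for all $\pi\le\bar\pi$, all $d$, and all agents $i,j$.*

*(i) The estimation error $\|x(k)-\hat x_i(k)\|_{\rm ms}$ is bounded in $k$.*

*(ii) With $\delta=(\delta_1,\dots,\delta_{N_{\rm sen}})$,*
$$\limsup_k\|e_{ij}(k)\|_{\rm ms}\le c(\sqrt\pi+d),\qquad\limsup_k\|\hat x_{\rm c}(k)-\hat x_i(k)\|_{\rm ms}\le c(\|\delta\|+\sqrt\pi+d).$$

*(iii) If $\pi=d=0$, then $\|e_{ij}(k)\|_{\rm ms}\le c\lambda^k\|e_{ij}(0)\|$.*

*Proof.* Put $\Gamma_i=\operatorname{diag}(\gamma_{i\ell}(k)I_{p_\ell})$ and $M_i=(I-L\Gamma_iC)A$. Let $e$ be $\mathcal F_k$-measurable. Apply (2) with $z=Ae$ and $\xi=\Gamma_iCAe$, and then (1):
$$\|M_ie\|_{P^{-1}}^2\le\|e\|_{P^{-1}}^2+\|CAe\|^2-(2-\rho)\|\Gamma_iCAe\|^2.$$
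Since $\mathbb E_k\gamma_{i\ell}(k)\ge(1-\bar\pi)\bar r_\ell$, condition (9) gives an $\eta>0$ with
$$\mathbb E_k\|M_ie\|_{P^{-1}}^2\le\|e\|_{P^{-1}}^2-\eta\|CAe\|^2.$$

To make the decrease strict, let $H_1>0$ solve $\tilde A^\mathsf{T}H_1\tilde A-H_1=-I$. From $M_ie=\tilde Ae+L(I-\Gamma_i)CAe$ and Young's inequality,
$$\|M_ie\|_{H_1}^2\le\|e\|_{H_1}^2-\tfrac12\|e\|^2+c_1\|CAe\|^2$$
for some $c_1>0$. Hence $H=P^{-1}+(\eta/c_1)H_1$ satisfies $\mathbb E_k\|M_ie\|_H^2\le\lambda^2\|e\|_H^2$ for some $\lambda\in(0,1)$. By Minkowski's inequality, every recursion $\xi(k)=M_i\xi(k-1)+f(k)$ with $\mathcal F_k$-measurable $\xi(k-1)$ obeys
$$\|\xi(k)\|_{\rm ms}\le c\lambda^k\|\xi(0)\|+c\sum_{t=1}^k\lambda^{k-t}\|f(t)\|_{\rm ms}.\tag{10}$$
Here and below, $c$ may increase from line to line.

The error $x-\hat x_i$ satisfies such a recursion with
$$f(k)=(I-L\Gamma_iC)v(k-1)-L\Gamma_iw(k)-d_i(k).$$
This proves (i), with limit superior at most $c(1+d)$.

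The error $e_{ij}$ satisfies one with
$$f(k)=L(\Gamma_i-\Gamma_j)\big(y(k)-C\hat x_j(k|k-1)\big)+d_i(k)-d_j(k).$$
Given $\mathcal F_k$ and $w(k)$, each block of $\Gamma_i-\Gamma_j$ is nonzero with probability at most $2\pi$. Thus $\limsup_k\|f(k)\|_{\rm ms}\le c\sqrt\pi(1+d)+2d$, and $f=0$ if $\pi=d=0$. With (10), this proves (iii) and the first bound in (ii).

Finally, $e_i=\hat x_{\rm c}-\hat x_i$ obeys
$$e_i(k)=\tilde Ae_i(k-1)+L(I-\Gamma_i)\big(y(k)-C\hat x_i(k|k-1)\big)-d_i(k).$$
Block $\ell$ of the vector multiplying $L$ equals
$$(1-\gamma_\ell)\big(\nu_\ell-C_\ell Ae_{i\ell}(k-1)\big)+(\gamma_\ell-\gamma_{i\ell})\big(y_\ell-C_\ell\hat x_i(k|k-1)\big).$$
By the bounds just proved, its root-mean-square norm has limit superior at most $\delta_\ell+c(\sqrt\pi+d)$. Stability of $\tilde A$ completes (ii). ∎

Because $\rho<1$, every design satisfying Assumption 1 admits positive thresholds and a positive loss probability that meet (9).

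### 4.2 The median rule

Together, the two theorems identify the thresholds that are safe for all plants with small gain.

**Corollary 1.** *Fix the dimensions $p_\ell$ and thresholds $\delta_\ell\ne\mathrm{med}_{p_\ell}$. The following are equivalent.*

*(i) There is $\bar\rho>0$ such that the network resynchronizes for every plant, of any order, that satisfies Assumption 1 with $\rho<\bar\rho$.*

*(ii) $\delta_\ell<\mathrm{med}_{p_\ell}$ for all $\ell$.*

*Proof.* If (ii) holds, apply Theorem 2 with $\bar\pi=0$ and $\bar\rho=2-1/\min_\ell\bar r_\ell>0$.

Otherwise, some $\delta_\ell$ exceeds $\mathrm{med}_{p_\ell}$. Take $A=aI$ with $a>1$, $C=I$, and $Q=0$. Then $L=\rho I$ with $\rho=1-a^{-2}$, and the subsystem of sensor $\ell$ is decoupled from the others. For all $a$ close enough to $1$, Theorem 1 applies to this sensor and an estimator agent. This rules out exponential mean-square decay, which would imply almost sure convergence. ∎

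## 5 The exact growth rate under fast sampling

A particular plant may tolerate thresholds above the median. To quantify this, fix $C$ and consider a family with sampling time $h\to0$:
$$A=I+hF+o(h),\qquad L=hK+o(h),\qquad Q=O(h^2).\tag{11}$$
Here $K=[K_1,\dots,K_{N_{\rm sen}}]$ is a Kalman–Bucy gain. That is, for some $P_0,Q_0\ge0$,
$$K=P_0C^\mathsf{T},\qquad FP_0+P_0F^\mathsf{T}+Q_0=KK^\mathsf{T},\qquad F-KC\text{ is Hurwitz}.\tag{12}$$

This family arises from sampling a continuous-time model with process noise intensity $Q_0$ and measurement noise covariance $I/h$, and then multiplying $x$ and $y$ by $\sqrt h$. The expansion of $L$ follows from the implicit function theorem applied to the Riccati equation for $\Sigma/h$. Only (11) and (12) are used below.

Let $\alpha$ be the largest real part of an eigenvalue of
$$\bar F:=F-\sum_\ell\bar r_\ell K_\ell C_\ell.$$

**Theorem 3.** *Assume (11), (12), and $\delta_\ell<\mathrm{med}_{p_\ell+2}$ for all $\ell$. Let the sensor agents start from a common estimate, and let no losses or disturbances occur after time $0$. For every $\varepsilon>0$, the following holds for all sufficiently small $h$ and all initial conditions.*

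*(i) The sensors' common prediction error satisfies $\limsup_k\mathbb E\|z(k)\|^2=O(h)$.*

*(ii) Every limit point of $\frac1{2kh}\ln\mathbb E\|\Phi(k)\|^2$ as $k\to\infty$ lies in $[\alpha-\varepsilon,\alpha+\varepsilon]$.*

*In particular, for small $h$, every disagreement of an estimator agent decays exponentially in mean square if $\alpha<0$, and some disagreement grows exponentially in mean square if $\alpha>0$.*

*Proof.* *Step 1: the sensors' error.* Let $g_\ell$ be the function of Lemma 1 for sensor $\ell$, and put $\eta=\min_\ell(2g_\ell(0)-1)>0$. Consider all matrices $M=F-\sum_\ell t_\ell K_\ell C_\ell$ with $t_\ell\in[g_\ell(0),1]$. By (12),
$$MP_0+P_0M^\mathsf{T}\le-\eta KK^\mathsf{T}.$$
Let $P_1>0$ solve $(F-KC)P_1+P_1(F-KC)^\mathsf{T}=-I$. Young's inequality gives $MP_1+P_1M^\mathsf{T}\le-\frac12I+c_1KK^\mathsf{T}$ for some $c_1>0$. Hence $H=(P_0+(\eta/c_1)P_1)^{-1}$ satisfies $HM+M^\mathsf{T}H\le-2\beta H$ for some $\beta>0$ and all these $M$.

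Write $z=z(k)$ and $V=\|z\|_H^2$, and let a superscript $+$ denote the value one step later. By Lemma 1,
$$\mathbb E_k[z^+-z]=hMz+o(h)\|z\|,\qquad t_\ell=g_\ell(\|C_\ell z\|).$$
Also $\|z^+-z\|\le O(h)(\|z\|+\|\zeta\|)$, where $\zeta$ is a standard Gaussian vector generating $w(k)$ and $v(k)$. For small $h$, it follows that
$$\mathbb E_kV^+\le(1-\beta h)V+O(h^2),\qquad |V^+-V|\le O(h)(1+V)(1+\|\zeta\|^2).\tag{13}$$
All remainder terms are uniform in $z$. This proves (i).

*Step 2: a joint Lyapunov function.* Take a real $\mu\neq\alpha$ such that $2\mu$ is not a sum of two eigenvalues of $\bar F$. Let the symmetric matrix $Y$ solve
$$Y\bar F+\bar F^\mathsf{T}Y-2\mu Y=I.$$
For a solution $e=e(k-1)$ of (3), define
$$\Psi=e^\mathsf{T}Ye-\kappa(1+V)^\theta\|e\|^2,$$
where $\kappa>0$ and the positive integer $\theta$ are to be chosen. We show that, for small $h$,
$$\mathbb E_k\Psi^+\ge(1+2\mu h)\Psi.\tag{14}$$

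Put $\psi=V/(1+V)$. By Lemma 1, $\mathbb E_k\gamma_\ell-\bar r_\ell$ lies between $0$ and a constant times $\psi$. Since $e^+-e=h(F-\sum_\ell\gamma_\ell K_\ell C_\ell)e+o(h)\|e\|$,
$$\mathbb E_k[(e^+)^\mathsf{T}Ye^+]\ge(1+2\mu h)\,e^\mathsf{T}Ye+h\big(1-c_2\psi-o(1)\big)\|e\|^2.$$
Next, $\|e^+\|^2\le(1+c_3h)\|e\|^2$ holds surely. The binomial theorem and (13) therefore give
$$\mathbb E_k\big[(1+V^+)^\theta\|e^+\|^2\big]\le(1+V)^\theta\|e\|^2\big(1+c_3h-\theta\beta h\psi+O(h^2)\big).$$
The remainder depends on $\theta$, but $c_2$ and $c_3$ depend on neither $\theta$ nor $\kappa$. With $c=\max\{c_2,\ c_3+2|\mu|+1\}$, inequality (14) holds for small $h$ provided
$$\tfrac12-c\psi+\kappa(1-\psi)^{-\theta}(\theta\beta\psi-c)\ge0\quad\text{for all }\psi\in[0,1).\tag{15}$$

Choose any $\kappa\le\exp(-2c/\beta)/(4c)$, and then $\theta$ with $\theta\beta/(4c)\ge c+c/\kappa$.

- If $\psi\ge1/(4c)$, the last term in (15) is at least $c$.
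- If $\psi<1/(4c)$, the first two terms sum to at least $1/4$. The last term is negative only when $\theta\psi<c/\beta$. In that case $(1-\psi)^{-\theta}\le\exp(2\theta\psi)\le\exp(2c/\beta)$, so the term is at least $-1/4$.

This proves (15), and hence (14).

*Step 3: the two bounds.* If $\mu>\alpha$, then $Y<0$, so $-\Psi\ge\kappa\|e\|^2$. Iterating (14) gives $\mathbb E\|e(k)\|^2=O((1+2\mu h)^k)$ for each $e(0)$. Summing over a basis gives the same bound for $\mathbb E\|\Phi(k)\|^2$.

If $\mu<\alpha$, take an eigenvector $\xi$ of $\bar F$ whose eigenvalue has real part $\alpha$. Then $2(\alpha-\mu)\xi^*Y\xi=\|\xi\|^2$. Hence some real unit vector $e_*$ has $e_*^\mathsf{T}Ye_*>0$. In Step 2, choose $\kappa\le e_*^\mathsf{T}Ye_*/3$ as well.

By (i) and Markov's inequality, for small $h$ there is a time $k_0$ such that $(1+V(k_0+1))^\theta\le2$ with positive probability. Intersect this event with one transmission pattern on $1,\dots,k_0$ to obtain an event $\mathcal E\in\mathcal F_{k_0+1}$ of positive probability. The matrix product of that pattern is invertible for small $h$. We can thus choose $e(0)$ so that $e(k_0)=e_*$ on $\mathcal E$, and then $\Psi\ge\kappa$ there. Iterating (14) on $\mathcal E$ and using $\Psi\le\|Y\|\|e\|^2$ gives
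$$\|Y\|\,\mathbb E\|e(k)\|^2\ge\kappa\,\mathbb P(\mathcal E)\,(1+2\mu h)^{k-k_0}.$$

Finally, $\ln(1+2\mu h)/(2h)\to\mu$ as $h\to0$. Taking one admissible $\mu$ on each side of $\alpha$, within distance $\varepsilon/2$, proves (ii). The final claim follows from the same two bounds with $\varepsilon<|\alpha|$. ∎

## 6 Examples

The examples are in the setting of Theorem 3. In each of them, the sensors' mean-square error is $O(h)$ regardless of the sign of $\alpha$. A test without losses or initial disagreement would not reveal the instability.

### 6.1 Unstable plants with weak process noise

Let $(F,C)$ be detectable. Suppose that $F$ has an eigenvalue in the open right half-plane and none on the imaginary axis. If
$$\mathrm{med}_{p_\ell}<\delta_\ell<\mathrm{med}_{p_\ell+2}\quad\text{for all }\ell,$$
then $\alpha>0$ for all sufficiently small $Q_0$.

To see this, let $E$ be a basis matrix of the unstable subspace, with $FE=EF_{\rm u}$. For $Q_0=0$, the solution of (12) is $P_0=ESE^\mathsf{T}$, where $S>0$ solves
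$$F_{\rm u}S+SF_{\rm u}^\mathsf{T}=SE^\mathsf{T}C^\mathsf{T}CES.$$
Multiplying by $S^{-1}$ and taking traces gives $2\operatorname{tr}F_{\rm u}=\sum_\ell\operatorname{tr}(C_\ell P_0C_\ell^\mathsf{T})$. The unstable subspace is invariant under $\bar F$, and the trace of the restriction is
$$\sum_\ell(\tfrac12-\bar r_\ell)\operatorname{tr}(C_\ell P_0C_\ell^\mathsf{T})>0.$$
Thus $\alpha>0$. This persists for small $Q_0$, because the stabilizing solution depends continuously on $Q_0$. The median is therefore critical for every such plant in the limit of weak process noise.

### 6.2 Inverted pendulum

Take $F=\begin{bmatrix}0&1\\1&0\end{bmatrix}$, $C=[1\ \ 0]$, and $Q_0=\operatorname{diag}(0,q_0)$. Then $K=(k_1,k_2)$ with $k_2=1+\sqrt{1+q_0}$ and $k_1=\sqrt{2k_2}$. The characteristic polynomial of $\bar F$ is $s^2+\bar rk_1s+\bar rk_2-1$, so the critical rate is
$$\bar r=\frac1{1+\sqrt{1+q_0}}.$$
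This corresponds to $\delta\approx0.674$ for $q_0=0$ and to $\delta\approx0.967$ for $q_0=3$.

### 6.3 Constant-acceleration tracking

Take a triple integrator with position measurement and $Q_0=\operatorname{diag}(0,0,1)$. Then $K=(2,2,1)$, and $\bar F$ has characteristic polynomial $s^3+\bar r(2s^2+2s+1)$. By Routh's criterion, $\alpha<0$ for $\bar r>1/4$ and $\alpha>0$ for $0<\bar r<1/4$.

Thresholds between $1.16$ and $1.53$ therefore allow exponential mean-square growth of the disagreement, although the plant grows only polynomially. By continuity, the same holds when $F$ is replaced by $F-\epsilon I$ with small $\epsilon>0$, which is an asymptotically stable plant.

## 7 Concluding remarks

Transmissions caused by measurement noise alone keep the copies of an event-based estimator together. For small Kalman gains and Gaussian noise, it suffices that noise triggers each sensor more than half of the time, and no smaller fraction works for all plants. Larger savings in communication need a plant-specific margin, such as $\alpha<0$ in Theorem 3, or an additional mechanism such as resets.

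We have not treated thresholds exactly at the median. The plant-specific criterion remains open above the second median and for sensors that disagree with each other. We also do not claim that the experiment in [1] meets our hypotheses.
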